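# The Exact Error Floor of Polynomial-Time Supervised Dictionary Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Supervised dictionary learning (SDL) looks for $r$ atoms that both reconstruct a data matrix and predict its labels. Lee, Lyu and Yao lift this task to minimizing a $\mu$-strongly convex, $L$-smooth function $f$ under a rank constraint. When $L/\mu<3$, their algorithm approaches a global minimizer $Z^\star$ geometrically, up to an error floor that is a multiple of $\sqrt r\,\|\nabla f(Z^\star)\|_2/\mu$. We show that, unless $\mathsf{NP}=\mathsf{RP}$, the best multiple achievable in polynomial time is exactly $1$. First, every smaller multiple is intractable. This holds at every fixed rank, for both the filter-based and the feature-based model, with binary labels and with $L/\mu$ arbitrarily close to $1$. Second, we give a first-order method with rank-$r$ output that attains the multiple $1+\varepsilon$ in mean square, at every condition number and without knowing the size of the floor.

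## 1. Introduction

A dictionary that reconstructs data well need not separate its classes. Supervised dictionary learning [MBP+08] therefore fits the dictionary and a classifier together. The training problem is nonconvex, so it is natural to ask how close an efficient algorithm can get to its global solution.

Lee, Lyu and Yao [LLY22] gave a positive answer. They absorb the factors into one low-rank matrix, on which the loss is convex, and run low-rank projected gradient descent (LPGD). If the lifted loss has condition number below $3$, they bound the distance to a global minimizer by a geometrically decaying term plus an *error floor*. The floor is proportional to the spectral norm of the gradient at that minimizer. For unconstrained SDL it is positive whenever the data matrix has rank above $r$, as noisy data typically do.

Because the floor is measured from an exact minimizer of the training loss, an algorithm with unlimited time would not incur it. We determine how much of it a polynomial-time algorithm can remove.

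### 1.1. Contribution

**1.** (*Lower bound.*) Getting within $(1-\varepsilon)\sqrt r\,\|\nabla f(Z^\star)\|_2/\mu$ of a global minimizer is NP-hard, for every fixed $r\ge1$ and both SDL models. The hard instances have binary logistic loss, no constraints, no auxiliary covariates, and $L/\mu\le1+\varepsilon$. The algorithm may return a matrix of any rank (Theorem 4.1).

**2.** (*Matching upper bound.*) For every smooth strongly convex loss, a corrected gradient method returns a random point of rank at most $r$. Its root-mean-square distance to each global minimizer is at most $(1+\varepsilon)\sqrt r\,\|\nabla f(Z^\star)\|_2/\mu$ plus a geometrically decaying term (Theorem 4.2).

**3.** (*Role of the condition number.*) The optimal constant is the same for every fixed bound on $L/\mu$ above $1$ (Corollary 4.3). In particular, nothing changes at $L/\mu=3$.

### 1.2. Related works

The closest results are [LLY22, Theorems 4.2, 4.4 and 4.5] and their sequel [LLY23], which build on singular value projection [JMD10]. They give exact convergence when the convex lifted problem has a stationary point of rank at most $r$, in which case the floor vanishes. Our hard instances have no such point.

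Bounds of order $\sqrt r\,\lambda$ are classical for nuclear-norm penalties whose weight $\lambda$ dominates the gradient at the target [NW11]. McRae and Zhang [MZ26] and Zhang [Zha26] recently found sharp restricted-curvature thresholds for such guarantees. Those works allow weaker curvature assumptions than ours. Our question concerns the leading constant, optimized over all efficient algorithms. Another line of work handles large condition numbers by increasing the output rank [LB20, AS22]. Our algorithm uses a nuclear-norm subgradient and an adaptive quadratic correction, both familiar from these works. The weights we give them, and the resulting inequality (Lemma B.2), are new as far as we know.

Weighted low-rank approximation and matrix completion are NP-hard [GG11, HMRW14], but those results do not address well-conditioned SDL or a sharp distance threshold. Hardness of approximating a solution, as opposed to its value, was studied for NP witnesses in [KS99, FLN00, SY13]. The last step of our reduction prunes candidates in the manner of [Sel79, SY13]. We also use two classical devices: encoding cliques by a quadratic form on the nonnegative orthant [MS65], and the secular equation for a matrix compressed to a hyperplane [Gol73].

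### 1.3. Notations

We write $\|\cdot\|_F$, $\|\cdot\|_2$ and $\|\cdot\|_*$ for the Frobenius, spectral and nuclear norms, and $\sigma_1\ge\sigma_2\ge\cdots$ for singular values. For a vector $x$, $\|x\|$ is its Euclidean norm and $x^-=\max(-x,0)$ is taken entrywise. The indicator vector of a set $S$ is $\mathbf 1_S$, and $P_W$ is the orthogonal projection onto a subspace $W$.

Pairs $Z=[X,\Gamma]$ carry the product Frobenius norm. We put $\Pi_r(Z)=[\Pi_r(X),\Gamma]$, where $\Pi_r(X)$ is any rank-$r$ truncated SVD of $X$.

## 2. Problem formulation and background

### 2.1. Supervised dictionary learning

Let $X_{\rm data}=[x_1,\dots,x_n]\in\mathbb R^{p\times n}$ have labels $y_i\in\{\pm1\}$. Let $\ell(s)=\log(1+e^{-s})$ and $\xi,\nu>0$. With binary labels and no auxiliary covariates, the lifted objectives of [LLY22] are

$$
\begin{aligned}
\text{(SDL-filt)}\quad f(Z)&=\sum_{i=1}^n\ell(y_i\langle A,x_i\rangle)+\nu\|A\|^2+\xi\|X_{\rm data}-B\|_F^2, &Z&=[A,B]\in\mathbb R^{p\times(1+n)},\\
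\text{(SDL-feat)}\quad f(Z)&=\sum_{i=1}^n\ell(y_iA_i)+\nu\|A\|^2+\xi\|X_{\rm data}-B\|_F^2, &Z&=\begin{bmatrix}A\\B\end{bmatrix}\in\mathbb R^{(1+p)\times n}.
\end{aligned}
$$

Each is minimized subject to $\operatorname{rank}Z\le r$. An SVD of $Z$ then gives the dictionary, the codes and the classifier. Since $0\le\ell''\le1/4$, both functions are $\mu$-strongly convex and $L$-smooth on the whole space, with

$$
\mu=2\min(\xi,\nu),\qquad
L=\begin{cases}\max\big(2\xi,\ 2\nu+\tfrac14\|X_{\rm data}\|_2^2\big)&\text{for SDL-filt},\\[2pt]
\max\big(2\xi,\ 2\nu+\tfrac14\big)&\text{for SDL-feat}.\end{cases}
\tag{1}
$$

### 2.2. Low-rank estimation and the error floor

More generally, let $f:\mathbb R^{d_1\times d_2}\times\mathbb R^{d_3\times d_4}\to\mathbb R$ be $\mu$-strongly convex with $L$-Lipschitz gradient, and let $1\le r\le d:=\min(d_1,d_2)$. Consider

$$
\min_{Z=[X,\Gamma]}f(Z)\qquad\text{subject to}\quad\operatorname{rank}X\le r. \tag{2}
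$$

This covers the two models above, where $\Gamma$ is absent. It also covers their ridge-regularized multinomial logistic versions with auxiliary covariates. Let $\mathcal Z^\star$ be the set of global minimizers of (2), which is nonempty and compact. Define

$$
\mathcal F(Z)=\frac{\sqrt r\,\|\nabla_Xf(Z)\|_2}{\mu},\qquad
\mathcal F^\star=\max_{Z\in\mathcal Z^\star}\mathcal F(Z).
$$

For $L/\mu<3$ and $Z^\star\in\mathcal Z^\star$, the bound stated in [LLY22, Theorem 4.2(i)], at its best stepsize $2/(L+\mu)$, gives

$$
\limsup_{t\to\infty}\|Z_t-Z^\star\|_F\le\frac{2\sqrt3}{3-L/\mu}\,\mathcal F(Z^\star). \tag{3}
$$

For SDL we have $\nabla_Bf=2\xi(B-X_{\rm data})$, so $\mathcal F(Z^\star)\ge\sqrt r\,\sigma_{r+1}(X_{\rm data})$.

## 3. Algorithm

For $Z=[X,\Gamma]$ with compact SVD $X=U\Sigma V^T$, put

$$
\operatorname{sgn}(X)=UV^T,\qquad \operatorname{sgn}(Z)=[\operatorname{sgn}(X),0],\qquad
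\theta(X)=\frac1r\sum_{i>r}\sigma_i(X).
$$

**Algorithm 1** (Corrected gradient descent).

1. **Input:** $f,\mu,L,r$; a tolerance $\varepsilon\in(0,1]$; a point $Z_0$; an integer $T\ge1$.
2. Set $\alpha=\mu/(1+\varepsilon)$, $\tau=\varepsilon\alpha/(18d^2L^2)$ and $\rho=1-\varepsilon\alpha\tau$.
3. For $t=0,\dots,T-1$, set $Z_{t+1}=Z_t-\tau\Phi(Z_t)$, where
$$
\Phi(Z)=\nabla f(Z)-\alpha\big(Z-\Pi_r(Z)\big)+\alpha\,\theta(X)\operatorname{sgn}(Z). \tag{4}
$$
4. Draw $t\in\{0,\dots,T-1\}$ with probability proportional to $\rho^{-t}$.
5. **Output:** $\widehat Z=\Pi_r(Z_t)$.

The second term of (4) removes curvature from the part of the iterate that truncation discards. The third is a nuclear-norm subgradient whose weight is read off from that same part. The iterates themselves are never truncated. Each step costs one gradient and one SVD.

## 4. Statement of Results

### 4.1. Hardness below the floor

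**Theorem 4.1** (Lower bound for SDL-filt and SDL-feat). *Fix an integer $r\ge1$, a rational $\varepsilon\in(0,1)$, and either model of Section 2.1. Consider rational instances with $p=n$, $\xi=\nu$ and $L/\mu\le1+\varepsilon$.*

**(i)** *Suppose a randomized polynomial-time algorithm returns, on every such instance, a matrix $\widehat Z$ of arbitrary rank with*
$$
\mathbb E\Big[\min_{Z^\star\in\mathcal Z^\star}\|\widehat Z-Z^\star\|_F^2\Big]\le(1-\varepsilon)(\mathcal F^\star)^2+1. \tag{5}
$$
*Then $\mathsf{NP}=\mathsf{RP}$. If the algorithm is deterministic, then $\mathsf P=\mathsf{NP}$.*

**(ii)** *It is NP-hard to find a matrix of rank at most $r$ whose objective value is within $1$ of the minimum.*

*Both statements hold with all numerators and denominators in the input bounded by a polynomial in $n$.*

The proof is in Appendix A. It uses the labels $y_i=1$. Any other label vector $y$, including a balanced one, is equally hard: replacing $X_{\rm data}$ by $X_{\rm data}\operatorname{diag}(y)$ gives an isometric problem with labels $y$.

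The reduction faces two obstacles. First, a condition number near $1$ forces the ridge penalty to dominate the curvature of the logistic loss. We use a large block of samples to fix the length of the classifier while leaving its direction nearly free. The loss on a few further samples then enforces nonnegativity, and the optimal direction marks a maximum clique.

Second, binary labels supervise only one vector, whereas the factor $\sqrt r$ requires all $r$ atoms to be hard to locate. We couple the classifier to a sequence of subspaces at geometrically separated scales. Each scale forces one more atom to reproduce the same clique.

### 4.2. Exponential convergence to the optimal floor

**Theorem 4.2** (Upper bound at every condition number). *In the setting of Section 2.2, the output of Algorithm 1 is feasible for* (2). *For every $Z^\star\in\mathcal Z^\star$, it satisfies*
$$
\mathbb E\|\widehat Z-Z^\star\|_F^2\le(1+\varepsilon)^3\,\mathcal F(Z^\star)^2+\frac{\varepsilon\rho^T}{1-\rho^T}\,\|Z_0-Z^\star\|_F^2. \tag{6}
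$$

The proof is in Appendix B. The last term of (6) is at most $\beta$ after
$$
T=O\Big(d^2(L/\mu)^2\varepsilon^{-2}\log\big(2+\|Z_0-Z^\star\|_F^2/\beta\big)\Big)
$$
steps. By Jensen's inequality, the weighted average $\mathbb E\widehat Z$ obeys (6) deterministically, though its rank may exceed $r$.

### 4.3. The exact constant

Fix one of the two SDL models, a rank $r\ge1$ and a number $\kappa>1$. Call $C\ge0$ *achievable* if there is a randomized polynomial-time algorithm with the following guarantee. Given a rational instance with $L/\mu\le\kappa$ and a rational $\beta>0$ in binary, it returns $\widehat Z$ of rank at most $r$ with
$$
\mathbb E\Big[\min_{Z^\star\in\mathcal Z^\star}\|\widehat Z-Z^\star\|_F^2\Big]\le C^2(\mathcal F^\star)^2+\beta .
$$

**Corollary 4.3** (The optimal error floor). *Every $C>1$ is achievable. Unless $\mathsf{NP}=\mathsf{RP}$, no $C<1$ is achievable.*

The first claim follows from Theorem 4.2, with rounding handled in Remark B.3. The second is Theorem 4.1(i) with $\varepsilon<\min(\kappa-1,\,1-C^2)$. For comparison, the constant in (3) is at least $\sqrt3$ and diverges as $L/\mu\uparrow3$.

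## 5. Concluding Remarks

The guarantee of [LLY22] can be improved in two ways: the restriction $L/\mu<3$ can be dropped, and the constant can be lowered to $1+\varepsilon$. Lowering it below $1$ would solve an NP-hard problem, however close the condition number is to $1$.

The results have some limits. Theorem 4.2 assumes strong convexity on the whole space, so it does not cover restricted strong convexity or additional convex constraints. Its iteration count depends on the dimension, unlike that of LPGD. We do not know whether a deterministic algorithm with rank-$r$ output can approach the constant $1$.

Theorem 4.1 is a worst-case statement. Its instances have $\nu>0$, a nearly flat spectrum and some polynomially large activations. It leaves open the optimal constant when $\nu=0$, when activations are bounded independently of $n$, or when the data come from a generative model.

## Appendix A. Proof of Theorem 4.1

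Fix $r$ and $\varepsilon$. Let $G$ be a graph with vertex set $V$ of size $m$ and clique number $\omega$. The symbols $O$, $o$ and $\asymp$ refer to $m\to\infty$, uniformly in $G$, with constants depending only on $r$ and $\varepsilon$. All claims are for sufficiently large $m$.

### A.1. The construction

**Constants.** Put $\nu_0=\lceil1/\varepsilon\rceil$. For $0<\gamma<1/(4\nu_0)$, the strictly convex function $\varphi(s)=\ell(s)+2\nu_0\gamma s$ has a minimizer $s_0>0$. Since $\ell'(0)=-1/2$, we have $s_0\to0$ as $\gamma\uparrow1/(4\nu_0)$. Fix a rational $\gamma$ for which
$$
c_0:=\sqrt{s_0/\gamma}\le\varepsilon/10,
$$
and put $\zeta_0=\gamma c_0$. For $\zeta\ge0$ and $0\le c\le1$, define
$$
g(\zeta,c)=\ell(\zeta c)+\nu_0\zeta^2+\nu_0\gamma^2c^2=\varphi(\zeta c)+\nu_0(\zeta-\gamma c)^2 .
$$
Its minimum is $g_0=\varphi(s_0)<\log2$, attained at $(\zeta_0,c_0)$.

Suppose $g(\zeta,c)\le g_0+x$ with $x$ small. Since $\varphi$ is convex and $\varphi''(s_0)>0$, both $|\zeta c-s_0|$ and $|\zeta-\gamma c|$ are $O(\sqrt x)$. Hence $|\gamma c^2-s_0|=O(\sqrt x)$, and
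$$
|\zeta-\zeta_0|+|c-c_0|=O(\sqrt x). \tag{7}
$$

**The enlarged graph.** Let $V'=V\times\{0,\dots,2r-2\}$. Define $G'$ on $V'$ by joining distinct $(v,h)$ and $(v',h')$ when $v=v'$ or $vv'$ is an edge of $G$. Its maximum cliques are the sets $S\times\{0,\dots,2r-2\}$, where $S$ is a maximum clique of $G$. They have size $k=(2r-1)\omega$. Set
$$
M=|V'|,\qquad\delta=M^{-10},\qquad N=\delta^{-6r},\qquad R=N^4 .
$$

**Coordinates.** For $1\le h\le2r-2$, define the *probes of level $h$* as follows.

- If $h$ is odd, the only probe is the set $V\times\{h\}$.
- If $h$ is even, the probes are the singletons $\{(v,h)\}$ for $v\in V$.

Give each probe $\pi$ two new coordinates, $\pi^+$ and $\pi^-$. Together with $V'$, these are the *graph coordinates*, of which there are at most $3M$. Add $N$ further *bulk coordinates*, and let $P_b$ be the projection onto them. Let $n$ be the total number of coordinates.

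For a probe $\pi$ of level $h$, put
$$
t_\pi=\delta^h\mathbf 1_\pi+e_{\pi^+}-e_{\pi^-}\in\mathbb R^n .
$$
These vectors have disjoint supports, and $\|t_\pi\|^2=2+o(1)$. Let $\mathcal T_h$ be the span of those of level $h$. Write $P_h=P_{\mathcal T_h}$ and $\mathcal T=\bigoplus_h\mathcal T_h$. When $r=1$ there are no probes and $\mathcal T=\{0\}$.

A vertex $v\in V$ *owns* all coordinates $(v,h)$, together with the coordinates $\pi^\pm$ of its even-level probes $\pi=\{(v,h)\}$. For $S\subseteq V$, let $E_S$ be the projection onto the coordinates owned by vertices of $S$.

**Matrices.** Let $\bar A$ be the adjacency matrix of the complement of $G'$. On $\mathbb R^{V'}$, define
$$
K=2M^7I-\mathbf 1\mathbf 1^T+M^6\bar A,\qquad\text{so that}\quad I\preceq K\preceq3M^7I .
$$
Extend $K$ by zero to $\mathbb R^n$, and set
$$
\begin{aligned}
Q_1&=(I-P_{\mathcal T})K(I-P_{\mathcal T})+N\sum_\pi(e_{\pi^+}+e_{\pi^-})(e_{\pi^+}+e_{\pi^-})^T,\\
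Q&=\gamma^2NP_b+M^2Q_1+\sum_{h=1}^{2r-2}(-1)^h\delta^{3h}P_h,\\
D&=I-\frac{Q}{2R^2},\qquad\widetilde Q=R^2(I-D^2)=Q-\frac{Q^2}{4R^2}.
\end{aligned}
$$

**The instances.** All labels are $+1$.

- For SDL-feat, take $X_{\rm data}=RD$ and $\xi=\nu=\nu_0$.
- For SDL-filt, take $X_{\rm data}=\sqrt R\,D$ and $\xi=\nu=\nu_0R$.

Note that $\sqrt R=N^2$ is an integer, and that the numbers $\|t_\pi\|^2$ take at most $2r-2$ distinct values. Hence the data are rational, computable in polynomial time, and have polynomially bounded numerators and denominators.

Since $\|Q\|_2\le N^2$, we have
$$
\|D-I\|_2\le N^{-6},\qquad\|\widetilde Q-Q\|_2\le N^{-4}. \tag{8}
$$
By (1), both instances satisfy $L/\mu\le1+1/(2\nu_0)\le1+\varepsilon$.

**Lemma A.1** (Spectral structure). *The following hold.*

**(i)** *If $u$ is supported on $V'$, then $\|P_{\mathcal T}u\|\le\delta\sqrt M\,\|u\|$.*

**(ii)** *The matrix $Q_1$ is positive semidefinite. It vanishes on $\mathcal T$ and on the bulk coordinates.*

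**(iii)** *The matrix $\widetilde Q$ acts on $\mathcal T_h$ as a scalar $q_h=(-1)^h\delta^{3h}(1+o(1))$, and $\widetilde Q\succeq\frac12I$ on $\mathcal T^\perp$. In particular, it has exactly $r-1$ negative eigenvalues.*

*Proof.* The probes are disjoint, so Cauchy–Schwarz gives
$$
\|P_{\mathcal T}u\|^2\le\delta^2\sum_\pi\langle\mathbf 1_\pi,u\rangle^2\le\delta^2M\|u\|^2 .
$$
This is (i). Part (ii) follows from the definition, since each $e_{\pi^+}+e_{\pi^-}$ is orthogonal to $\mathcal T$.

For (iii), let $x\in\mathcal T^\perp$ be supported on the graph coordinates. For a probe of level $h$, we have $x_{\pi^+}-x_{\pi^-}=-\delta^h\langle\mathbf 1_\pi,x\rangle$. Thus $\sum_\pi(x_{\pi^+}-x_{\pi^-})^2\le\|x_{V'}\|^2$, and
$$
\|x\|^2\le\tfrac32\|x_{V'}\|^2+\tfrac12\sum_\pi(x_{\pi^+}+x_{\pi^-})^2\le2x^TQ_1x .
$$
Together with the bulk term, this gives $Q\succeq I$ on $\mathcal T^\perp$. By (ii), $Q$ acts on $\mathcal T_h$ as $(-1)^h\delta^{3h}$. Passing from $Q$ to $\widetilde Q$ multiplies each eigenvalue by $1+o(1)$. Finally, there are $r-1$ odd levels, and each has $\dim\mathcal T_h=1$. ∎

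### A.2. A common form of the two models

Put $[a,\widetilde B]=Z^T$ for SDL-feat and $[a,\widetilde B]=\sqrt R\,Z$ for SDL-filt. In both cases the objective becomes
$$
\tilde f(a,\widetilde B)=\sum_{i=1}^n\ell\big((D'a)_i\big)+\nu_0\|a\|^2+\nu_0\|RD-\widetilde B\|_F^2,
$$
where $D'=I$ for SDL-feat and $D'=D$ for SDL-filt.

The rank constraint says that the columns of $[a,\widetilde B]$ lie in an $r$-dimensional subspace $W\subseteq\mathbb R^n$. Given $W$, the unique best choice is $\widetilde B=RP_WD$. Up to an additive constant, the problem is therefore to minimize
$$
J(a,W)=\sum_{i=1}^n\ell\big((D'a)_i\big)+\nu_0\|a\|^2+\nu_0\operatorname{tr}(P_W\widetilde Q),\qquad a\in W,\quad\dim W=r. \tag{9}
$$

Write $a=b+z$, where $b$ is supported on the bulk coordinates and $z$ on the graph coordinates. When $z\ne0$, put $w=z/\|z\|$. When $a\ne0$, put
$$
\zeta=\|a\|/\sqrt N,\qquad c=\|b\|/\|a\| .
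$$

**Lemma A.2** (The classifier marks a maximum clique). *Suppose $J(a,W)\le\min J+1$. Then $z\neq0$ and $c=c_0+o(1)$. Moreover, there are a maximum clique $S'$ of $G'$ and a nonnegative unit vector $u$ supported on $V'$ such that*
$$
\|w-u\|=O(\delta^{2r}),\qquad
\big\|u-k^{-1/2}\mathbf 1_{S'}\big\|=o(k^{-1/2}),\qquad
\sum_{i\notin S'}u_i\le\frac1M . \tag{10}
$$

*Proof.* **Step 1: a comparison point.** Let $u_0$ be the normalized indicator of a maximum clique of $G'$. Then $u_0^TKu_0=q_\star:=2M^7-k$. By Lemma A.1(i),
$$
u_0^TQ_1u_0=q_\star+O(M^7\delta\sqrt M)=q_\star+O(M^{-2}).
$$
Take
$$
a_0=\zeta_0\Big(c_0\mathbf 1_{\rm bulk}+\sqrt{N(1-c_0^2)}\,u_0\Big),\qquad\text{so that}\quad\|a_0\|^2=\zeta_0^2N\le n .
$$
Let $W_0$ be spanned by $a_0$ and $r-1$ orthonormal vectors in $\mathcal T\cap a_0^\perp$. These vectors exist because $\dim\mathcal T=(r-1)(m+1)\ge r$ when $r\ge2$.

The function $\ell$ is $1$-Lipschitz. By (8), on the ball $\|a\|\le\sqrt n$ we may therefore replace $D'$ by $I$, and $\widetilde Q$ by $\gamma^2NP_b+M^2Q_1$, while changing $J$ by only $o(1)$. The latter matrix is positive semidefinite and vanishes on $\mathcal T$. Each graph coordinate of $a_0$ is nonnegative, so it contributes at most $\log2$ to the logistic loss. Hence
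$$
\min J\le J(a_0,W_0)\le Ng_0+\nu_0M^2(1-c_0^2)q_\star+O(M). \tag{11}
$$

**Step 2: the length and signs of $a$.** Comparison with $J(0,W)$ gives $\nu_0\|a\|^2\le n\log2+1$, so $\|a\|\le\sqrt n$. Also $a\ne0$. Indeed, $J(0,W)\ge N\log2-o(1)$, which exceeds the right side of (11) by an amount of order $N$.

Since $\ell$ is convex and decreasing,
$$
\sum_{i\in\rm bulk}\ell(b_i)\ge N\ell\big(\|b\|/\sqrt N\big)=N\ell(\zeta c).
$$
On the graph coordinates we use $\ell(s)\ge s^-$. For the trace term we use $P_W\succeq aa^T/\|a\|^2$, after the replacement in Step 1. Comparing with (11) gives
$$
N\big(g(\zeta,c)-g_0\big)+\|z^-\|_1+\nu_0M^2\,\frac{z^TQ_1z}{\|a\|^2}\le\nu_0M^2(1-c_0^2)q_\star+O(M). \tag{12}
$$

All three terms on the left are nonnegative, and the right side is $O(M^9)$. Since $N\ge M^{60}$, (7) gives $|\zeta-\zeta_0|+|c-c_0|=O(M^{-25})$. In particular, $\|z\|\asymp\sqrt N$. Using $\|z\|^2=(1-c^2)\|a\|^2$, the other two terms of (12) give
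$$
\|w^-\|_1=O(M^9/\sqrt N)=O(\delta^{2r}),\qquad w^TQ_1w\le q_\star+O(1/M). \tag{13}
$$

The second bound implies $\sum_\pi(w_{\pi^+}+w_{\pi^-})^2=O(M^7/N)$. For real $s,s'$ we have $|s|+|s'|=s+s'+2s^-+2(s')^-$. So the total $\ell_1$ norm of $w$ on the coordinates $\pi^\pm$ is $O(M^4/\sqrt N)+2\|w^-\|_1=O(\delta^{2r})$.

Let $u$ be the normalized positive part of $w_{V'}$. The last two estimates show that $\|w-u\|=O(\delta^{2r})$.

**Step 3: the clique.** By Lemma A.1(i), $\|(I-P_{\mathcal T})w-u\|=O(\delta\sqrt M)$. Hence (13) gives $u^TKu\le q_\star+O(1/M)$, that is,
$$
(\mathbf 1^Tu)^2-M^6\,u^T\bar Au\ge k-O(1/M). \tag{14}
$$
Since $(\mathbf 1^Tu)^2\le M$, we get $u^T\bar Au\le M^{-5}$.

Let $S'=\{i:u_i>M^{-2}\}$. A nonadjacent pair in $S'$ would contribute more than $2M^{-4}$ to $u^T\bar Au$, so $S'$ is a clique. The entries of $u$ outside $S'$ sum to at most $1/M$. Thus (14) and Cauchy–Schwarz give
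$$
|S'|\ge\Big(\sum_{i\in S'}u_i\Big)^2\ge k-o(1).
$$
It follows that $|S'|=k$, and
$$
\big\|u-k^{-1/2}\mathbf 1_{S'}\big\|^2=2-2k^{-1/2}\sum_{i\in S'}u_i=o(1/k).\qquad∎
$$

### A.3. The remaining atoms

**Lemma A.3** (All atoms follow the clique). *If $(a,W)$ minimizes $J$, then there is a maximum clique $S$ of $G$ with*
$$
\|(I-E_S)P_W\|_F\le c_0+o(1).
$$

*Proof.* Let $u$ and $S'=S\times\{0,\dots,2r-2\}$ be given by Lemma A.2, and put $\hat a=a/\|a\|$. That lemma shows
$$
\|(I-E_S)\hat a\|=c_0+o(1). \tag{15}
$$
This proves the claim for $r=1$, so assume $r\ge2$.

**Step 1: the components of $\hat a$.** Put $\beta_h=\|P_h\hat a\|$ for $1\le h\le2r-2$. By (10),
$$
P_h\hat a=\sqrt{1-c^2}\;\delta^h\sum_{\pi\text{ of level }h}\langle\mathbf 1_\pi,u\rangle\frac{t_\pi}{\|t_\pi\|^2}+O(\delta^{2r}).
$$
For even $h$, the restriction of $u$ to $V\times\{h\}$ has norm $(2r-1)^{-1/2}+o(1)$, and its part outside $S\times\{h\}$ has norm $o(1)$. For odd $h$, the last two bounds in (10) give $\langle\mathbf 1_{V\times\{h\}},u\rangle=\omega/\sqrt k+o(1)\asymp\sqrt\omega$. Consequently,
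$$
\begin{aligned}
&\beta_h\asymp\delta^h\quad\text{and}\quad\|(I-E_S)P_h\hat a\|=o(\beta_h)&&\text{for even }h,\\
&\beta_h\asymp\sqrt\omega\,\delta^h&&\text{for odd }h.
\end{aligned}\tag{16}
$$

**Step 2: one root at each scale.** Fix $j\in\{1,\dots,r-1\}$, and set
$$
\bar x_j=\frac{\beta_{2j}^2\,|q_{2j-1}|}{\beta_{2j-1}^2}\asymp\frac{\delta^{6j-1}}{\omega}.
$$
Let $x\in[\bar x_j/2,\,2\bar x_j]$. Since $1\le\omega\le M$, we have $x=o(|q_h|)$ for $h\le2j-1$, and $|q_h|=o(x)$ for $h\ge2j$. Thus $\widetilde Q+xI$ is invertible throughout this interval. Define $\psi(x)=(\widetilde Q+xI)^{-1}\hat a$. By Lemma A.1(iii),
$$
\langle\hat a,\psi(x)\rangle=\sum_{h=1}^{2r-2}\frac{\beta_h^2}{q_h+x}+O(1).
$$

We compare each term with $\beta_{2j}^2/\bar x_j\asymp\omega\delta^{1-2j}$.

- For $h=2j$, the ratio is $\bar x_j/x+o(1)$.
- For $h=2j-1$, the ratio is $-1+o(1)$, by the choice of $\bar x_j$.
- The terms with $h\le2j-2$, and the remainder $O(1)$, are $O(\omega\delta^{2-2j})$. Their ratio is $O(\delta)$.
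- For $h\ge2j+1$, the ratio is $O(\beta_h^2/\beta_{2j}^2)=O(\omega\delta^2)$.

Therefore, uniformly on the interval,
$$
\langle\hat a,\psi(x)\rangle=\frac{\beta_{2j}^2}{\bar x_j}\Big(\frac{\bar x_j}{x}-1+o(1)\Big).
$$
This continuous function changes sign, so it has a root $x_j\in[\bar x_j/2,\,2\bar x_j]$. The intervals for different $j$ are disjoint, so the roots are distinct.

Put $\psi_j=\psi(x_j)$. Its component in $\mathcal T_{2j}$ is a multiple of $P_{2j}\hat a$, with norm $\asymp\delta^{2j}/\bar x_j\asymp\omega\delta^{1-4j}$. Its other components have the following norms:

- $O(1)$ in $\mathcal T^\perp$;
- $O(\sqrt\omega\,\delta^{2-4j})$ in $\mathcal T_h$ for $h\le2j-1$;
- $O(\sqrt\omega\,\delta^{2j+1}/\bar x_j)$ in $\mathcal T_h$ for $h\ge2j+1$.

All of these are negligible compared with the component in $\mathcal T_{2j}$. By (16),
$$
\|(I-E_S)\psi_j\|=o(\|\psi_j\|). \tag{17}
$$

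**Step 3: identifying $W$.** We have $\psi_j\perp\hat a$ and $\widetilde Q\psi_j=\hat a-x_j\psi_j$. So $\psi_j$ is an eigenvector, with eigenvalue $-x_j$, of the compression of $\widetilde Q$ to $\hat a^\perp$. In particular, the $\psi_j$ are pairwise orthogonal.

By Lemma A.1(iii), this compression has at most $r-1$ negative eigenvalues. We have thus found all of them. It follows that $\operatorname{span}(\psi_1,\dots,\psi_{r-1})$ is the unique minimizer of $\operatorname{tr}(P_{W'}\widetilde Q)$ among $(r-1)$-dimensional subspaces $W'\subseteq\hat a^\perp$.

Since $W$ minimizes (9) for the given $a$, it has the orthogonal basis $\hat a,\psi_1,\dots,\psi_{r-1}$. Now (15) and (17) give the claim. ∎

### A.4. Completing the reduction

**Proof of Theorem 4.1.** We use the NP-hardness of maximum clique [Kar72]. We may assume that the graph has an edge. Adding isolated vertices then makes $m$ sufficiently large without changing the maximum cliques.

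We begin with (ii). A feasible point within $1$ of the optimum gives a pair $(a,W)$ with $J(a,W)\le\min J+1$. By (10), the entries of $w$ on $S'$ are $(1+o(1))k^{-1/2}$, and its other entries are $o(k^{-1/2})$. Hence $S'$ consists of the coordinates in $V'$ at which $a$ exceeds half of its maximum over $V'$. This recovers a maximum clique of $G$.

For (i), assume that an algorithm satisfies (5).

**Step 1: the size of the floor.** At any global minimizer, $\|a\|\le\sqrt n$ and $\widetilde B=RP_WD$. Thus
$$
\|\nabla_a\tilde f\|=O(\sqrt n)=o(R),\qquad
\|\nabla_{\widetilde B}\tilde f\|_2=2\nu_0R\,\|(I-P_W)D\|_2\le(1+o(1))\,2\nu_0R .
$$
In these variables the strong convexity parameter is $2\nu_0$, so the floor is at most $(1+o(1))\sqrt r\,R$.

The change of variables in Section A.2 multiplies distances and floors by the same factor, which is $1$ or $\sqrt R$. The additive term in (5) therefore becomes at most $R=o(R^2)$. Let $\widehat P$ be the $\widetilde B$-block of the transformed output, divided by $R$. Since $\|P_WD-P_W\|_F=o(1)$, (5) gives
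$$
\mathbb E\Big[\min_W\|\widehat P-P_W\|_F^2\Big]\le(1-\varepsilon+o(1))\,r\le(1-\varepsilon/2)^2\,r,
$$
where $W$ ranges over the optimal subspaces.

By Markov's inequality, with probability at least $\varepsilon/2$ some optimal $W$ satisfies
$$
\|\widehat P-P_W\|_F\le\sqrt{(1-\varepsilon/2)r}\le(1-\varepsilon/4)\sqrt r .
$$
On this event, Lemma A.3 gives a maximum clique $S$ such that
$$
\|\widehat P\|_F\le2\sqrt r,\qquad
\|E_S\widehat P\|_F\ge\frac\varepsilon4\sqrt r-c_0-o(1)\ge\frac\varepsilon8\sqrt r . \tag{18}
$$

**Step 2: shortening a list of graphs.** Suppose we are given graphs $H_1,\dots,H_s$, at least one of which has an edge. Apply the construction to their disjoint union, padded with isolated vertices, and run the algorithm. If $\|\widehat P\|_F>2\sqrt r$, select nothing. Otherwise, select each $i$ for which
$$
\|E_{V(H_i)}\widehat P\|_F\ge\varepsilon\sqrt r/8 .
$$
The projections $E_{V(H_i)}$ are mutually orthogonal, so at most $256/\varepsilon^2$ indices are selected.

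A maximum clique of the union lies inside one $H_i$. By (18), with probability at least $\varepsilon/2$ the selection therefore includes a graph whose clique number is the largest in the list.

**Step 3: finding a maximum clique.** Let $H$ be a graph with vertices $v_1,\dots,v_{m_0}$ and at least one edge. Start with the list $(H)$, and perform the following round for $i=1,\dots,m_0$.

1. Replace each listed graph that contains $v_i$ by two of its induced subgraphs: the one obtained by deleting $v_i$, and the one on $v_i$ and its neighbors. Every clique survives in at least one of the two.
2. Run Step 2 independently $\lceil(2/\varepsilon)\log(3m_0)\rceil$ times on this list. Keep the graphs selected at least once.

The list always has length $O(\log m_0)$, so the procedure takes polynomial time. Given that the list still contains a maximum clique of $H$, a round loses this property with probability at most $1/(3m_0)$.

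At the end, every listed graph is complete, because each surviving vertex was kept together with only its neighbors. The largest listed graph is thus always a clique of $H$, and it is a maximum clique with probability at least $2/3$. (If the list becomes empty, return the empty clique.) Hence $\mathsf{NP}=\mathsf{RP}$.

If the assumed algorithm is deterministic, the event in Step 1 always occurs. The procedure is then deterministic and always succeeds, so $\mathsf P=\mathsf{NP}$. ∎

## Appendix B. Proof of Theorem 4.2

**Lemma B.1** (First-order conditions). *Let $Z^\star=[X^\star,\Gamma^\star]\in\mathcal Z^\star$. Then $\nabla_\Gamma f(Z^\star)=0$, and there are orthogonal projections $P_1,P_2$ of rank $r$ such that*
$$
X^\star=P_1X^\star P_2,\qquad\nabla_Xf(Z^\star)=(I-P_1)\nabla_Xf(Z^\star)(I-P_2).
$$

*Proof.* The variable $\Gamma$ is unconstrained, so $\nabla_\Gamma f(Z^\star)=0$. Choose any rank-$r$ projections with $X^\star=P_1X^\star P_2$. For every matrix $Y$, both $X^\star+P_1Y$ and $X^\star+YP_2$ have rank at most $r$. Optimality gives $P_1\nabla_Xf(Z^\star)=0$ and $\nabla_Xf(Z^\star)P_2=0$. ∎

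The next lemma is the source of the constant $1$. It uses the pinching inequality [Bha97]: for orthogonal projections $P_1,P_2$,
$$
\|P_1XP_2\|_*+\|(I-P_1)X(I-P_2)\|_*\le\|X\|_* .
$$

**Lemma B.2** (Truncation inequality). *Let $P_1,P_2$ be orthogonal projections of rank $r$. Suppose $X^\star=P_1X^\star P_2$ and $\Lambda=(I-P_1)\Lambda(I-P_2)$. Then every $X\in\mathbb R^{d_1\times d_2}$ satisfies*
$$
\|\Pi_r(X)-X^\star\|_F^2-2\big\langle\Pi_r(X)-X^\star+\theta(X)\operatorname{sgn}(X)-\Lambda,\ X-X^\star\big\rangle\le r\|\Lambda\|_2^2 . \tag{19}
$$

*Proof.* Write $\theta=\theta(X)$ and $\lambda=\|\Lambda\|_2$. For $i\le r$, put $a_i=\sigma_i(X)$ and $b_i=\sigma_i(P_1XP_2)$, so that $0\le b_i\le a_i$. All sums below run over $i\le r$. We have
$$
\langle\Pi_r(X),X\rangle=\|\Pi_r(X)\|_F^2=\sum a_i^2,\qquad
\langle\operatorname{sgn}(X),X\rangle=\|X\|_*=\sum(a_i+\theta),\qquad
\langle\Lambda,X^\star\rangle=0 .
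$$
Expanding, the left side of (19) equals
$$
\Big[2\langle X^\star,X+\theta\operatorname{sgn}(X)\rangle-\|X^\star\|_F^2\Big]+2\langle\Lambda,X\rangle-\sum a_i^2-2\theta\sum(a_i+\theta). \tag{20}
$$

Since $X^\star=P_1X^\star P_2$, completing the square bounds the bracket by $\|P_1XP_2+\theta P_1\operatorname{sgn}(X)P_2\|_F^2$. The matrix $P_1\operatorname{sgn}(X)P_2$ has rank at most $r$ and spectral norm at most $1$. So the bracket is at most
$$
\sum b_i^2+2\theta\sum b_i+r\theta^2=\sum(b_i+\theta)^2 .
$$
By the pinching inequality,
$$
\langle\Lambda,X\rangle\le\lambda\|(I-P_1)X(I-P_2)\|_*\le\lambda\sum(a_i-b_i+\theta).
$$

Put $s_i=a_i-b_i+\theta$. Direct expansion gives
$$
a_i^2+2\theta(a_i+\theta)-(b_i+\theta)^2=s_i^2+2b_i(a_i-b_i)\ge s_i^2 .
$$
Therefore (20) is at most $\sum(2\lambda s_i-s_i^2)\le r\lambda^2$. ∎

**Proof of Theorem 4.2.** Fix $Z^\star\in\mathcal Z^\star$, and write
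$$
\lambda=\|\nabla_Xf(Z^\star)\|_2,\qquad\Delta_t=\|Z_t-Z^\star\|_F,\qquad e_t=\|\Pi_r(Z_t)-Z^\star\|_F .
$$
Strong convexity gives $\langle\nabla f(Z_t)-\nabla f(Z^\star),Z_t-Z^\star\rangle\ge\mu\Delta_t^2$. Since $\mu-\alpha=\varepsilon\alpha$, definition (4) yields
$$
\langle\Phi(Z_t),Z_t-Z^\star\rangle\ge\varepsilon\alpha\Delta_t^2+\alpha\Big\langle\Pi_r(Z_t)-Z^\star+\theta(X_t)\operatorname{sgn}(Z_t)+\tfrac1\alpha\nabla f(Z^\star),\ Z_t-Z^\star\Big\rangle .
$$
By Lemma B.1, we may apply Lemma B.2 to the matrix block with $\Lambda=-\nabla_Xf(Z^\star)/\alpha$. The $\Gamma$-block of the last inner product equals $\|\Gamma_t-\Gamma^\star\|_F^2$. Hence
$$
2\langle\Phi(Z_t),Z_t-Z^\star\rangle\ge2\varepsilon\alpha\Delta_t^2+\alpha e_t^2-\frac{r\lambda^2}{\alpha}. \tag{21}
$$

Next we bound the length of a step. Smoothness gives $\|\nabla f(Z_t)\|_F\le L\Delta_t+\sqrt d\,\lambda$. Since $X^\star$ has rank at most $r$, we have $\|Z_t-\Pi_r(Z_t)\|_F\le\Delta_t$, and so $\theta(X_t)\le\sqrt d\,\Delta_t$. Also $\|\operatorname{sgn}(Z_t)\|_F\le\sqrt d$. Thus
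$$
\|\Phi(Z_t)\|_F^2\le\big(3dL\Delta_t+\sqrt d\,\lambda\big)^2\le18d^2L^2\Delta_t^2+2d\lambda^2 . \tag{22}
$$

The stepsize satisfies $18d^2L^2\tau=\varepsilon\alpha$ and $2d\tau\le\varepsilon/\alpha$. Expanding $\Delta_{t+1}^2$ and using (21) and (22), we obtain
$$
\Delta_{t+1}^2\le\rho\Delta_t^2-\tau\alpha\,(e_t^2-\mathcal B),\qquad
\mathcal B:=\frac{(1+\varepsilon)r\lambda^2}{\alpha^2}=(1+\varepsilon)^3\mathcal F(Z^\star)^2. \tag{23}
$$
Multiply (23) by $\rho^{T-1-t}$ and sum over $0\le t<T$. The distances telescope, as in the standard analysis of subgradient methods, leaving
$$
\tau\alpha\sum_{t<T}\rho^{T-1-t}(e_t^2-\mathcal B)\le\rho^T\Delta_0^2 .
$$
The weights are proportional to the sampling probabilities of Algorithm 1, and $\tau\alpha\sum_{t<T}\rho^{T-1-t}=(1-\rho^T)/\varepsilon$. Dividing by this quantity gives (6). ∎

**Remark B.3** (Finite precision). Inequality (23) holds from every starting point and for every choice of SVD, so the discontinuities of $\Phi$ do not affect it. Suppose each new iterate is perturbed by at most $\eta\le1$. By (23),
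$$
\Delta_{t+1}\le\max\big(\Delta_t,\sqrt{\mathcal B/\varepsilon}\big)+\eta,
$$
so all distances stay below $\bar\Delta=\Delta_0+\sqrt{\mathcal B/\varepsilon}+T$. The perturbation adds at most $2\bar\Delta\eta$ to (23), and hence at most $2\bar\Delta\eta/(\tau\alpha)$ to (6).

This tolerance lets us approximate the gradient. It also lets us replace each matrix iterate by an approximate SVD with rational singular values and exactly orthogonal rational factors, obtained by rounding Householder vectors. For rational SDL instances started at $Z_0=0$, $\log\bar\Delta$ is polynomial in the input length. Thus polynomially many bits suffice for Corollary 4.3.
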